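# Learning One Small Decision Tree from the Unsigned Records of a Few Experts in Almost Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A doctor who follows a decision tree records only the tests on one root-to-leaf path. Rao, Greiner and Hancock showed that such records make decision trees easy to learn, provided they all come from the same tree. We ask whether a small tree can still be learned from the pooled, unsigned records of $k$ experts, each with a tree of at most $s$ leaves, when patients are referred to experts arbitrarily.

Assuming that records are noise-free and omit only superfluous values, we give a distribution-free learner that outputs a tree with at most $(ks)^{5k}$ leaves. For fixed $k$, it takes time $s^{O((\log\log s)^{k-1})}$ after reading its sample. The best earlier method we know of guarantees only $s^{O(\log s)}$, for both time and size, even with two experts. A second learner runs in polynomial time when $k$, the accuracy and the confidence are all fixed.

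Neither learner sorts the records by author, which we show is NP-hard for two experts. We also show that size $s^{\Omega(k)}$ is necessary if experts need be right only about their own patients. Whether fully polynomial time is possible remains open.

## Introduction

Suppose that either of two tests, $t_1$ or $t_2$, can establish a disease. One doctor orders $t_1$ first and stops if it is positive. Her colleague does the same with $t_2$. Their clinic's files will contain the positive records $\langle 1,*\rangle$ and $\langle *,1\rangle$, and the negative record $\langle 0,0\rangle$. Every diagnosis is correct, and every missing value is superfluous.

The BuildDT algorithm of Rao, Greiner and Hancock [RGH94] cannot take its first step on these files. It looks for a test that appears in every record, and there is none. A learner can split on some other test, but it must then copy each record that omits the test into both branches. Repeated copying can make the tree very large.

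This paper shows how to control the copying. For any fixed number of experts, we turn their pooled records into a single tree of polynomial size, in almost polynomial time. The learner is told neither who wrote a record nor the order in which its tests were performed.

**Motivation and Related Work:** Several experts are mentioned in [RGH94] as one possible source of random errors in the records of a single tree. Greiner, Grove and Kogan [GGK97] study blockers that make occasional errors of this kind. A second expert's path, however, need not resemble the first expert's path at all, so we model the several trees directly. Other models reveal a restriction of one target device [DRWY12], or hide values that may matter to the label [Mic07; KWM26].

If any hypothesis is acceptable, it is enough to store the records. The difficulty is to output a *tree*, as [RGH94] requires. When all the experts' trees compute the target, one can run the algorithm of Ehrenfeucht and Haussler [EH89], copying records as above. This guarantees time and size $s^{O(\log s)}$, and we know of no better earlier bound for any $k\ge2$.

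With ordinary complete examples, learning trees by trees requires superpolynomial time under complexity assumptions [ABFKP08; KST23]. Blanc, Lange, Qiao and Tan [BLQT22] obtain a running time like our two-expert bound, by different methods, using membership queries and the uniform distribution.

We borrow three ideas:

- From [EH89], committing to a test as soon as one of its branches has been solved.
- From prover–delayer games [BGL13], counting leaves by assigning unequal probabilities to edges.
- For the second learner, the weight update for "specialists" of [FSSW97].

The main new ingredient is a rule for ending the exploration of a branch early. It reduces the depth of backtracking from $\log s$ to $O((\log\log s)^{k-1})$ while keeping the tree polynomially small.

## Framework

**Records and Trees:** Instances $x\in\{0,1\}^n$ are drawn independently from an unknown distribution $P$ and labeled by a concept $c:\{0,1\}^n\to\{T,F\}$. The error of a hypothesis is the probability that it disagrees with $c$ on a complete instance drawn from $P$.

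A *record* is a labeled vector in $\{0,1,*\}^n$. It *mentions* the attributes whose value is not $*$, and it *covers* the instances that agree with it on those attributes. Two records *conflict* if they give some attribute opposite values. A record is *legal* if $c$ equals its label on every instance it covers. This is the superfluous-value condition of [RGH94].

The *size* of a tree is its number of leaves. We may assume that no path tests an attribute twice. A *path record* of a tree mentions exactly the attributes on one root-to-leaf path, with the values on that path. We write $\log$ for $\log_2$ and $z_+$ for $\max(z,0)$.

**Model of "Pooled Blocking":** Throughout, $k\ge 2$.

**Definition 1 ($k$-expert model)** *There are $k$ unknown trees $d_1,\dots,d_k$, each of size at most $s$. Each training instance $x$ is referred to some expert $i$, in an arbitrary way that may depend on $x$. The learner receives the path record of $x$ in $d_i$, labeled $c(x)$, but does not receive $i$. Every record produced in this way must be legal.*

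If every $d_i$ computes $c$, legality is automatic, and we call the experts *generalists*. The definition also allows an expert whose tree is wrong on patients that he never sees. The learner knows $k$ and $s$.

**Definition 2 (Pool)** *A set $R$ of records is a* $k$-pool *if any two records with different labels conflict, and $R$ can be partitioned into $k$ possibly empty* classes*, each consisting of path records of a single tree. A tree* fits *$R$ if, for every $r\in R$, it outputs the label of $r$ on every instance that $r$ covers.*

The distinct records in a sample form a $k$-pool. It has at most $ks$ records, and they mention fewer than $ks$ attributes in total.

**Lemma 1**

(a) *Given two or more distinct path records of one tree, some attribute is mentioned by all of them and takes both values among them.*

(b) *Given $m$ records in which differently labeled records conflict, one can construct a fitting tree of depth at most $m$, and hence of size at most $2^m$.*

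(c) *With probability at least $1-\delta$, the records of $\lceil (ks\ln2+\ln(1/\delta))/\epsilon\rceil$ examples cover a set of probability at least $1-\epsilon$.*

*Proof.* For (a), take the attribute tested at the lowest common ancestor of the leaves.

For (b), stop if all labels agree. Otherwise test an attribute on which two records conflict. Each branch loses at least one record.

Part (c) is the usual Occam argument [BEHW87]. The experts' paths have at most $2^{ks}$ subsets. Fix a subset that covers probability less than $1-\epsilon$. Each sampled record covers its own instance, so $M$ sampled records all lie in this subset with probability at most $e^{-\epsilon M}$. Now take a union bound. ∎

It therefore suffices to fit a given $k$-pool without knowing its classes.

## Results for Decision Trees

We first show that the classes cannot be recovered efficiently, unless P = NP. We then give the main algorithm, a polynomial-time algorithm for fixed accuracy and confidence, and a lower bound on size.

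**Sorting the Records by Author:** If the classes were known, we could build a tree for each and run these trees one after another. Any valid partition would serve, but finding one is hard.

**Theorem 1** *It is NP-hard to decide whether a set of records is a 2-pool. Unless P = NP, no polynomial-time algorithm finds a partition as in Definition 2, even for records that come from two generalists whose trees have size polynomial in the input length.*

*Proof.* Take a 3-CNF formula. Introduce an attribute $\alpha_z$ for each literal $z$, and attributes $\gamma_o,\eta_o$ for each occurrence $o$ of a literal in a clause. Form the following records.

- For each variable $z$, the record $A_z$ has label $T$ and mentions exactly the $\alpha$'s. It is 1 on $\alpha_z$ and $\alpha_{\neg z}$, and 0 on the others.
- For each clause $j$, the record $B_j$ has label $T$ and mentions exactly the $\gamma$'s. It is 1 on the three $\gamma_o$ of clause $j$, and 0 on the others.
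- For each occurrence $o$ of a literal $z$, the record $O_o$ has label $F$ and omits only $\alpha_z$ and $\gamma_o$. It is 1 on $\eta_o$ and 0 elsewhere.

Differently labeled records conflict. Since $A_z$ and $B_j$ share no attribute, Lemma 1(a) forces all the $A$'s into one class and all the $B$'s into the other. Let $S$ be the set of occurrences whose records join the $A$'s.

If $S$ contains an occurrence $o$ of $z$ and an occurrence $o'$ of $\neg z$, then $\{A_z,O_o,O_{o'}\}$ violates Lemma 1(a). If $S$ contains no occurrence from clause $j$, then $B_j$ and the three $O$-records of that clause violate Lemma 1(a). So a valid partition yields a satisfying assignment.

Conversely, let $S$ be the set of true occurrences under a satisfying assignment. For the first class, test $\alpha_z$ for each false literal $z$ in turn. For the second, test one $\gamma_o$ with $o\in S$ from each clause in turn. Each of these attributes is mentioned by its whole class and splits off one $A$ or one $B$. Then separate the $O$-records using the $\eta$'s. Once a record is alone, test its remaining attributes, attaching a leaf to each branch that disagrees with it. Both classes thus consist of path records of polynomial-size trees.

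To obtain generalists, let $c$ be $T$ exactly on the instances covered by a $T$-record. Each expert runs his own tree and, on reaching a leaf that is not one of his records, continues with the other tree. Both experts can then output $c$. A polynomial-time partitioning algorithm would therefore find satisfying assignments. ∎

**Fitting a Pool without Sorting It:** Fix a $k$-pool with $N$ records. By Lemma 1(b) we may assume $N>k$. Put $\ell=\log N$.

A *node* is a sequence of tests and outcomes. A record is *live* at the node if it contradicts none of the outcomes. A node with $m$ live records has *clock*
$$t=\log(N/m),$$
and it is *small* if $m\le k$.

An attribute is *eligible* at the node if it takes both values among the live records and at least $m/k$ of them mention it. Let $m_H\ge m_L\ge1$ be the numbers of live records giving it each value, with ties broken arbitrarily. The *heavy* child follows the more common value and has $m-m_L$ live records. The *light* child has $m-m_H$. Clocks increase along every path and stay in $[0,\ell]$.

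A test is expensive when $m_L$ is tiny. The heavy child then makes almost no progress, while the light child still receives a copy of every record that omits the attribute. We treat this expense as a debt.

Let $\lambda=\log(m/(km_L))$. If $\lambda\ge1$, the edge to the light child takes out a *loan*
$$(b,e)=(t,\;t+\lambda),$$
with *birth* $b$ and *deadline* $e\le\ell$. We call $m_L$ the loan's *count*. At a later node with clock $t'$, the loan is *active* if $e>t'$. Equivalently, it is active while the number of live records exceeds $k$ times its count.

The idea is that a test mentioned by an entire class leaves that class with at most $m_L$ records in the light child. While the loan is active, that class is not the largest. So a learner who always split the largest class would never have $k$ active loans. Our learner does not know the classes, but it can check this consequence.

Each node carries a stack of loans $(b_1,e_1),\dots,(b_h,e_h)$, oldest first, and $h$ is its *height*. The root's stack is empty. A child copies its parent's stack and pushes the loan of the connecting edge, if there is one. It then *settles* at its own clock $t$. That is, as long as some index $i$ satisfies
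$$\sum_{j\ge i}(e_j-t)_+\;\le\;t-b_i, \tag{1}$$
it takes the least such $i$ and deletes loan $i$ and all later loans. The stack of a node always means its settled stack.

Rule (1) forgives a group of loans once the time they still owe is no more than the time they have already run. A chain of overlapping loans can therefore survive only if its deadlines grow geometrically.

```
Algorithm PoolDT( R: pool, k: integer ): Tree
  Let T = Extend( root, 0 )
  Replace each leaf of T by a tree fitting its live records  /* Lemma 1(b) */
  Return( T )
End PoolDT

Algorithm Extend( u: node, floor: integer ): Tree or Fail
  If u is small or height(u) < floor then Return( the single leaf u )
  If u has k or more active loans then Return( Fail )
  For each attribute v that is eligible at u
    Let uH, uL be the heavy and light children of u under v
    If the edge to uL takes no loan
      then Let TL = the single leaf uL
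      else Let TL = Extend( uL, height(u) + 1 )          /* trial */
    If TL is not Fail then                               /* commit to v */
      Let T test v at u, with subtrees uH (a leaf) and TL
      Replace each leaf w of T by Extend( w, floor )     /* continuations */
      If any continuation fails then Return( Fail ) else Return( T )
  Return( Fail )
End Extend
```

Figure 1: The PoolDT algorithm

The algorithm appears in Figure 1. A trial explores the light branch only until the new loan has left the stack. If the trial succeeds, the current call commits to the attribute and tries no other.

**Theorem 2** *In the $k$-expert model, for every distribution and all $\epsilon,\delta\in(0,1)$, running* PoolDT *on $O((ks+\log(1/\delta))/\epsilon)$ examples yields a tree with at most $(ks)^{5k}$ leaves. With probability at least $1-\delta$, its error is at most $\epsilon$. Once the distinct records have been collected, the running time is $(ks)^{O(k+D)}$, where*
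$$D=\bigl(2k+2k^2\log\log (ks)\bigr)^{k-1}.$$
*If the experts perform at most $w$ tests on any patient, the learned tree performs at most $2kw\lceil\log(ks)\rceil+k$.*

For two experts, the size is polynomial and the time is $s^{O(\log\log s)}$. The proof uses three lemmas.

**Lemma 2** *On a $k$-pool, the call* Extend(root, 0) *does not fail.*

*Proof.* Fix a partition into classes. Call a node *safe* if its active loans can be assigned to distinct classes so that each assigned class has no more live records than the count of its loan. The root is safe. We show, by induction on the number $m$ of live records, that Extend does not fail on a safe node $u$, whatever the floor.

We may assume that the first line does not return, so $m>k$. Every active loan has count less than $m/k$. The largest class has at least $m/k$ live records, so it is unassigned. Hence $u$ has at most $k-1$ active loans and passes the second line.

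The largest class has at least two live records. Lemma 1(a) gives an attribute $v^*$ that they all mention and that takes both values among them. This attribute is eligible. In its light child, the class has at most $m_L$ live records, so any new loan can be assigned to that class. The light child is therefore safe, and by induction its trial, if there is one, succeeds. So the loop commits to some attribute $v$, which need not be $v^*$.

It remains to check the continuations. Any descendant of $u$ whose stack is a prefix of $u$'s stack is safe, because classes only shrink and inactive loans stay inactive. This covers $u_H$, and it covers $u_L$ when no loan is taken.

Suppose instead that a trial was made, and let $h$ be the height of $u$. By induction on the recursion, a tree returned with floor $f$ has two properties: its internal nodes have height at least $f$, and each leaf is small or has height less than $f$. The trial has $f=h+1$. So the first $h$ loans are undisturbed at its internal nodes, and each of its leaves is small or has a prefix of $u$'s stack.

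Every continuation is thus made on a small or safe node with fewer than $m$ live records. None of them fails. ∎

For the size bound, give each light edge the probability $q=\min(1/2,\;km_L/m)$, and give its heavy sibling the probability $1-q$. The *mass* of a node is the product of the probabilities on its path.

**Lemma 3** *Every node on which* Extend *is called, including nodes in failed trials, has mass at least $N^{-4k}$.*

*Proof.* Fix the path to such a node. Each proper ancestor passed the second line of Extend, so it has at most $k-1$ active loans. Let the *cost* of an edge be the logarithm of its inverse probability. We show that the total cost is at most $4k\ell$.

*Edges without loans.* Let $\Delta$ be the increase in the clock along the edge. A heavy edge has $\Delta\ge m_L/m$ and costs
$$-\log(1-q)\le 2q\le 2k\Delta.$$
A light edge without a loan costs 1 and has $\Delta\ge m_H/m\ge1/(2k)$. Together, these edges cost at most $2k\ell$.

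*Edges with loans.* An edge with loan $(b,e)$ costs exactly $e-b$. Let $t'$ be the clock at which the loan is deleted, with $t'=\infty$ if it is not deleted on this path. Split the cost into the length of the *served interval* $[b,\min(e,t'))$ and the *forgiven amount* $(e-t')_+$.

Each $\tau\in[0,\ell)$ lies in at most $k$ served intervals. To see this, take the last loan whose served interval contains $\tau$. It was taken at a node $u$ with clock at most $\tau$. Every earlier such loan has $e>\tau$ and $t'>\tau$, so it is active on the stack of $u$. There are at most $k-1$ of these. Hence the served intervals have total length at most $k\ell$.

*Forgiven amounts.* An application of (1) forgives at most the length of its *span* $[b_i,t)$. Consider only applications that forgive a positive amount. We claim that each $\tau$ lies in at most $k$ of their spans.

Let $\sigma_1,\dots,\sigma_r$ be those whose spans contain $\tau$, in order. Let $t_1>\tau$ be the clock at $\sigma_1$. The oldest loan deleted by $\sigma_p$ has birth at most $\tau$, so it was pushed before $\sigma_1$. If $i_p$ is its stack position, then $i_1>i_2>\dots>i_r$.

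Let $p\ge2$. Just after $\sigma_{p-1}$, the stack ends at position $i_{p-1}-1$. Suppose that no loan in positions $i_p,\dots,i_{p-1}-1$ is active at that moment. Then (1) holds for $i_p$ with left side zero, so that loan is deleted before the current node finishes settling. This means that $\sigma_p$ forgives nothing, a contradiction. Hence these positions contain a loan with deadline greater than $t_1$, and that loan was already on the stack before $\sigma_1$.

The application $\sigma_1$ also deletes a loan with deadline greater than $t_1$. So at least $r$ loans are active just before $\sigma_1$. The parent node had at most $k-1$ active loans, and at most one more has been pushed. Thus $r\le k$, as claimed, and the total amount forgiven is at most $k\ell$.

The three contributions sum to at most $4k\ell$. ∎

**Lemma 4** *No stack ever holds more than $D$ loans, even before settling.*

*Proof.* Consider a stack $(b_1,e_1),\dots,(b_h,e_h)$. When loan $j$ was taken, loans $1,\dots,j-1$ formed the settled stack of a node with clock $b_j$ that passed the second line of Extend. Therefore:

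(A) At most $k-1$ indices $i<j$ have $e_i>b_j$.

(B) For every $i<j$, we have $\sum_{i\le p<j}(e_p-b_j)_+>b_j-b_i\ge0$.

Both properties pass to any block of consecutive loans. Put $Q=k(1+k\log\ell)$. We show by induction on $a\le k-1$ that a block satisfying (A) with $a$ in place of $k-1$ has at most $(2Q)^a$ loans.

By (B), every loan after the first in a block is born while an earlier loan of the block is active. This settles the case $a=0$.

Let $a\ge1$, and measure time from the first birth in the block. Call a loan a *leader* if its deadline exceeds all earlier deadlines in the block. The first loan is a leader, and the leaders' deadlines satisfy
$$1\le E_1<E_2<\dots<E_M\le\ell.$$

Let $B$ be the birth of leader $p+k$. By (A), the leaders $p,\dots,p+k-1$ are not all active at $B$, so $E_p\le B$. Apply (B) from the start of the block. The sum has fewer than $k$ nonzero terms, each less than $E_{p+k}-B$, and it exceeds $B$. Hence
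$$E_{p+k}>(1+1/k)B\ge(1+1/k)E_p.$$
Since $(1+1/k)^k\ge2$, we get $\lfloor(M-1)/k\rfloor\le k\log\ell$, and so $M\le Q$.

Now consider the loans that follow one leader and precede the next leader, or the end of the block. At each of their births some earlier loan of the block is active. The preceding leader has the largest deadline so far, so it is active too. These loans therefore form a block satisfying (A) with $a-1$.

The whole block has at most $Q(1+(2Q)^{a-1})\le(2Q)^a$ loans. Taking $a=k-1$ and using $N\le ks$ proves the lemma. ∎

*Proof of Theorem 2.* By Lemma 2, Extend(root, 0) returns a tree, and all its leaves are small. A record covering $x$ stays live along the path of $x$, so the completed tree fits the pool. Lemma 1(c) gives the error bound.

*Size.* The masses of the leaves sum to 1. By Lemma 3 there are at most $N^{4k}$ leaves before completion, and so at most $2^kN^{4k}\le(ks)^{5k}$ afterwards.

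*Time.* Put $K=ks$. Let the *level* of a call be the number of trials among it and the calls that enclose it. A trial's floor exceeds its caller's floor, and by Lemma 4 it is at most $D$. So all levels are at most $D$.

Take the top call or a trial, together with all calls that descend from it through continuations alone. These calls are made on distinct nodes of one binary tree of depth less than $K$. Their total mass is therefore at most $K$ times the mass of the first. Each of them makes fewer than $K$ trials, each on a node of smaller mass.

It follows that the calls at level $j$ have total mass at most $K^{2j+1}$. By Lemma 3, there are at most $K^{4k+2D+2}$ calls in all. Each needs $K^{O(k)}$ time apart from its subcalls. All comparisons of clocks, including (1), can be made exactly by comparing products of integers.

*Depth.* On any path, consider the tests made by Extend while the number of live records lies in $(2^{j-1},2^j]$. They test distinct attributes. Each is mentioned by more than $2^{j-1}/k$ of the records that were live at the first of these tests. Those records contain at most $2^jw$ mentions, so there are at most $2kw$ such tests. There are at most $\lceil\log N\rceil$ values of $j$, and completing a leaf adds at most $k$ tests. ∎

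**Polynomial Time for Fixed Accuracy and Confidence:** PoolDT is correct on every completion of every record. If we allow a small chance of error on each instance, the search can be made polynomial.

We define a procedure SampleDT$(G,j)$, where $G$ is a subset of a pool of $N>k$ records and $0\le j\le k$. It either fails or returns a sampler of trees. For $j=0$, it returns a single leaf if $G$ is empty and fails otherwise.

For $j\ge1$, it grows a tree from a root of mass 1, where every record of $G$ has weight $1/N$. At a node with live set $G'$, it applies the first of these rules whose condition holds.

1. If $|G'|\le k$, finish the node by Lemma 1(b).
2. If the node's mass is below $N^{-4k}$, stop. To sample a tree, choose an edge on the path to this node with probability proportional to $\log(1/q)$, where $q$ is the number that rule 3 assigned to the edge. Attach a tree drawn from the sampler stored at the upper end of that edge.
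3. Otherwise, look for an attribute $v$ that takes both values in $G'$ and for which SampleDT$(G'_v,j-1)$ succeeds, where $G'_v$ is the set of live records that omit $v$. Fail if there is none. If there is one, store the returned sampler at this node and test $v$.

In rule 3, let $W_b$ be the total weight of the live records with $v=b$. The edge $v=b$ is assigned the number $q_b$, which is $W_b/(W_0+W_1)$ rounded up to a multiple of $1/N$. Along this edge, the mass is multiplied by $q_b$, and the weight of each record with $v=b$ is divided by $q_b$.

**Theorem 3** *In the $k$-expert model, for every distribution, a randomized learner uses $O((ks+\log(1/\delta))/\epsilon)$ examples and outputs a tree whose error is at most $\epsilon$ with probability at least $1-\delta$. The size of the tree, and the time after collecting the distinct records, are $(ks)^{O(k^2\log(2/(\epsilon\delta)))}$.*

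*Proof.* Draw the sample of Lemma 1(c) with parameters $\epsilon/2$ and $\delta/2$. If the resulting pool $R$ has at most $k$ records, use Lemma 1(b). Otherwise run SampleDT$(R,k)$.

*Success.* We claim that SampleDT$(G,j)$ succeeds whenever $G$ lies within $j$ classes. This is clear for $j=0$. In rule 3 we have $|G'|>k\ge j$, so some class has two live records. For the attribute $v$ given by Lemma 1(a), the set $G'_v$ lies within $j-1$ classes. The claim follows by induction.

*Size and time.* Each test removes a live record from both branches, so the depth is less than $N$. Since $q_0+q_1\le1+1/N$, the total mass at any depth is less than 3. Rule 3 is therefore applied at most $3N^{4k+1}$ times per call, with fewer than $ks$ recursive calls each time. Weights and masses need $O(N\log N)$ bits. The recursion has depth $k$, so the running time and the size of every sampled tree are $(ks)^{O(k^2)}$.

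*Error.* Suppose SampleDT$(G,j)$ succeeds, $r\in G$, and $r$ covers $x$. We claim that a sampled tree mislabels $x$ with probability at most $j/(4k)$. There is no error if $x$ reaches a node finished by rule 1, so suppose that it reaches a node stopped by rule 2.

The total live weight never exceeds 1, because $W_b/q_b\le W_0+W_1$. The record $r$ is live throughout. Its final weight is $1/N$ times the product of $1/q$ over the edges whose attribute it mentions. Those edges therefore contribute at most $\log N$ to $\sum\log(1/q)$, while the whole path contributes more than $4k\log N$.

So with probability at least $1-1/(4k)$, the chosen edge tests an attribute that $r$ omits. In that case $r$ belongs to the set for which the attached sampler was built. The claim follows by induction on $j$.

For $j=k$, the error on each covered instance is at most $1/4$. It is at most $1/3$ if each random choice is implemented to within $1/(12k)$ in total variation.

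Finally, run $\lceil18\ln(4/(\epsilon\delta))\rceil$ independently sampled trees one after another and output the majority label. This is a single tree of the stated size. By Hoeffding's inequality, it errs on each covered instance with probability at most $\epsilon\delta/4$. By Markov's inequality, its error on covered instances exceeds $\epsilon/2$ with probability at most $\delta/2$. Lemma 1(c) accounts for the uncovered instances. ∎

**The Dependence on the Number of Experts:** For generalists, a correct tree of size $s$ exists. In the full model of Definition 1, the exponent in the size bound of Theorem 2 is optimal up to a constant factor.

**Theorem 4** *For every fixed $k\ge2$ and infinitely many $s$, there is an instance of the $k$-expert model in which every tree with error less than $1/4$ has more than $s^{k/48}/8$ leaves.*

*Proof.* Take $k$ blocks of $p$ attributes, with $p$ large. Call a pair $(i,a)$, where $1\le i\le k$ and $a\in\{0,1\}^p$, a *player*. For every two players with different values of $i$, add a *contest* attribute whose value names one of them as the winner.

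The record of $(i,a)$ says that block $i$ equals $a$ and that $(i,a)$ wins all its contests. Its label is the parity of $a$. Any two of these records conflict, so they are all legal for some concept $c$. Expert $i$ reads block $i$ and then checks that player's contests in turn. His tree has at most $s=k4^p$ leaves.

To draw $x$, choose a uniform assignment $x'$ and an independent uniform index $i$. Let $a$ be block $i$ of $x'$, and overwrite the contests of $(i,a)$ so that it wins them all. Refer the resulting $x$ to expert $i$.

Put $H=kp/16$, and consider a tree with at most $2^{H-3}$ leaves. With probability at least $7/8$, the assignment $x'$ reaches a leaf of depth at most $H$. On the path to such a leaf, at most $k/8$ blocks have more than $p/2$ attributes tested. So with probability at least $3/4$, the path of $x'$ has length at most $H$ and tests at most $p/2$ attributes of block $i$.

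Condition on such a path and on $i$. Then $a$ is uniform over at least $2^{p/2}$ strings, and half of them have a parity that disagrees with the leaf. For at most $H$ of these strings does the path test a contest of $(i,a)$. For all the others, $x$ reaches the same leaf as $x'$. For large $p$, the error is therefore at least
$$\tfrac34\left(\tfrac12-H2^{-p/2}\right)\ge\tfrac14 .$$
Finally, $s\le8^p$ for large $p$, so $2^{H-3}\ge s^{k/48}/8$. ∎

## Summary

Omitted superfluous values remain useful when the records come from several unidentified experts. For any fixed number of experts with legal, noise-free records, a polynomial-size tree can be learned in almost polynomial time. If the accuracy and confidence are also fixed, polynomial time suffices. Both results hold although sorting the records by author is NP-hard.

We have not obtained time polynomial in $s$, $1/\epsilon$ and $1/\delta$ simultaneously, as the PAC criterion of [RGH94] requires. That question is open even for two experts. For fixed $k$, the only superpolynomial factor in Theorem 2 comes from the nested trials bounded in Lemma 4.
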